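# Metric-Dependent Stability of Non-Isolated Minimizers in Riemannian Projected Gradient Descent with an Application to Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*— If the equilibria of projected gradient descent are isolated, the stable ones are exactly the local minimizers, whatever the Riemannian metric. We study how far this extends to costs that depend on only some coordinates and have a single critical point in them. The minimizers then form a manifold, and we consider those interior to the feasible set.**

**They are stable if a curvature determined by the metric vanishes, or if the cost satisfies an integral condition weaker than the Kurdyka–Łojasiewicz inequality. For analytic metrics, the first condition is necessary for all of them to be stable under all such costs. The second is necessary, for stability under all metrics, within an explicit family of costs of two variables. For one smooth, non-analytic cost in this family, a given minimizer is stable under the Euclidean metric and unstable under a generic one. Suitable metrics reproduce the limit sets of any compactly supported smooth vector field.**

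**On the power flow manifold of a connected lossless network, the curvature of the induced metric vanishes only if the network is a star around the slack bus. On a three-bus feeder, the same cost drives every non-optimal state near the zero-angle optima to an operating limit.**

## I. Introduction

An optimization algorithm that runs in feedback with a physical system should come to rest, and small disturbances should not move it far. For gradient methods on manifolds, the designer also has to choose a metric. It is natural to ask whether this choice can affect either property.

Hauswirth, Bolognani, Hug and Dörfler [1] study projected gradient descent under an arbitrary metric, and [2] establishes its well-posedness. For costs with compact sublevel sets, trajectories approach the set of equilibria [1, Theorem 3]. Strict minimizers are stable [1, Theorem 4], and if all equilibria are isolated, stability is equivalent to local optimality [1, Corollary 1]. The metric plays no role in these statements. However, the cost in the case study of [1] depends on the active powers only. If it is minimized in the interior of the feasible set, the reactive powers remain free, and the minimizers are neither strict nor isolated.

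For analytic costs, stability and local minimality still coincide [3]; see [6] for subanalytic subgradient systems. The reason is the Kurdyka–Łojasiewicz (KL) inequality [4], [5], which gives trajectories finite length under every metric. For smooth costs, minimizers can be unstable [3] and trajectories can spiral onto a circle of critical points [7], [8]. These examples use the Euclidean metric, and the cost varies along the direction of escape. To our knowledge, the role of the metric has not been determined.

We consider costs that are constant in the direction of escape, and prove the following.

1. Interior minimizers are stable if a certain curvature vanishes, or if a weighted KL integral is finite (Theorem 1). The second condition allows trajectories of infinite length.
2. The integral condition is sharp in a family of spiral costs of two variables. When it fails, every non-stationary trajectory near the minimizers follows the flow of the curvature (Theorem 2 and Corollary 2). This flow can be that of any compactly supported smooth vector field (Corollary 3).
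3. For analytic metrics, the curvature condition is necessary for all interior minimizers of all the costs considered to be stable (Theorem 3).
4. The metric used in [1] violates the curvature condition on every connected lossless network that is not a star around the slack bus (Theorem 4).

The underlying mechanism, a displacement proportional to enclosed area, is classical in nonholonomic control [9]. Lie bracket conditions of the same kind decide whether a redundant robot returns to its posture after a closed task [10]. They also govern the reachable sets and conservation laws of reparametrized gradient flows [11], [12]. Those works vary the task or the loss. Here a single time-invariant cost produces the motion, at arbitrarily small distance from its optimum. Our spiral is a variant of the troughs in [7], [8] that shrinks to a point.

Section II introduces the setting. Section III gives the sufficient conditions, and Section IV shows that they are sharp. Section V treats the power flow manifold.

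### A. Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\nabla$ for the Euclidean gradient, and $\operatorname{grad}$ for the gradient with respect to a metric $r$. Smooth means $C^\infty$, and all metrics are smooth. Stable means Lyapunov stable.

## II. Preliminaries

### A. Costs that omit some variables

Let $\mathcal K$ be a closed subset of a Riemannian manifold $(\mathcal M,r)$. The algorithm of [1] is
$$\dot x=\operatorname{proj}_{\mathcal K}(x,-\operatorname{grad}\phi(x)),\tag{1}$$
where $\operatorname{proj}_{\mathcal K}$ is the $r$-orthogonal projection onto the tangent cone of $\mathcal K$. In the interior of $\mathcal K$ the projection is inactive.

We work in an open set $\mathcal U\subset\mathbb R^m\times\mathbb R^k$ of coordinates $x=(y,z)$, with $k\ge1$, in which $\phi(y,z)=f(y)$. We study the gradient flow on $\mathcal U$. It coincides with (1) when $\mathcal U$ lies in the interior of $\mathcal K$.

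**Definition 1.** *A cost $f\in C^2(\mathbb R^m)$ is admissible if $f(0)=0$, $f(y)\to\infty$ as $|y|\to\infty$, and $\nabla f(y)\neq0$ for $y\ne0$.*

Let $F=\{z:(0,z)\in\mathcal U\}$, which we assume is nonempty. For an admissible cost, the equilibria in $\mathcal U$ are the points $(0,z)$ with $z\in F$. All of them are global minimizers.

Split the matrix $G$ of $r$ into blocks, and put
$$\Gamma=-G_{zz}^{-1}G_{zy},\qquad A=(G_{yy}+G_{yz}\Gamma)^{-1}.$$
The matrix $A$ is positive definite, and the gradient flow reads
$$\dot y=-A(y,z)\nabla f(y),\qquad \dot z=\Gamma(y,z)\dot y.\tag{2}$$

A *tube* is a set $\{|y|\le\delta\}\times Q$ contained in $\mathcal U$, with $Q\subset F$ compact. On a tube we have $\lambda I\preceq A\preceq\Lambda I$ for some $\lambda,\Lambda>0$, and we set $\kappa=\Lambda/\lambda$.

### B. Curvature

A curve is *horizontal* if $\dot z=\Gamma\dot y$, that is, if it is $r$-orthogonal to the sets $\{y=\text{const}\}$. Let $\Gamma_i$ be the columns of $\Gamma$, and let $X_i=\partial_{y_i}+\Gamma_i\cdot\partial_z$. The brackets
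$$\Omega_{ij}=[X_i,X_j]$$
have only $z$-components, so we regard them as $\mathbb R^k$-valued functions. They form the *curvature* of the horizontal distribution, which is not the Riemann curvature of $r$.

The following standard normal form uses only $\Gamma$.

**Lemma 1.** *Let $Q\subset F$ be compact. On a sufficiently thin tube over $Q$ there are a smooth map $w(y,z)$ and a constant $C$ such that $|w-z|\le C|y|$ and, along every horizontal curve,*
$$\dot w=\sum_{i<j}\Omega_{ij}(0,w)\,\frac{y_i\dot y_j-y_j\dot y_i}{2}+e,\qquad |e|\le C|y|^2|\dot y|.\tag{3}$$

*Proof.* Follow the horizontal curve from $(y,z)$ over the segment from $y$ to $0$, and call its endpoint $(0,w)$. Then $w(0,z)=z$, and $(y,w)$ are coordinates near $\{0\}\times Q$. In them, horizontal curves satisfy $\dot w=\sum_j\tilde\Gamma_j(y,w)\dot y_j$ for some smooth $\tilde\Gamma_j$.

Since $w$ is constant along horizontal curves over rays, $\sum_jy_j\tilde\Gamma_j=0$. Taylor expansion at $y=0$ gives $\tilde\Gamma_j=0$ and $\partial_{y_i}\tilde\Gamma_j=-\partial_{y_j}\tilde\Gamma_i$ there. Computing the bracket in the new coordinates gives $\Omega_{ij}(0,w)=2\partial_{y_i}\tilde\Gamma_j(0,w)$. Hence $\tilde\Gamma_j=\frac12\sum_iy_i\Omega_{ij}(0,w)+O(|y|^2)$, which is (3). □

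### C. Slopes and reparametrizations

For an admissible cost and $c>0$, define
$$R(c)=\max\{|y|:f(y)\le c\},\qquad \mu(c)=\min\{|\nabla f(y)|:f(y)=c\}.$$
Note that $R(c)\to0$ as $c\to0$.

**Lemma 2.** *Let $f$ be admissible, and consider a trajectory of (2) in a tube with $y(0)\ne0$. Then $0<|y(t)|\le R(f(y(0)))$ and*
$$|\dot y|\le-\frac{\kappa}{|\nabla f(y)|}\,\frac{d}{dt}f(y).\tag{4}$$
*If the trajectory stays in the tube for all $t\ge0$, then $y(t)\to0$.*

*Proof.* The vector field is locally Lipschitz, so no equilibrium is reached in finite time. We have $|\dot y|\le\Lambda|\nabla f|$ and $\frac d{dt}f\le-\lambda|\nabla f|^2$. This gives the bound on $|y|$ and (4). Finally, $|\nabla f|$ is bounded below on $\{c\le f\le f(y(0))\}$ for each $c>0$, so $f(y(t))\to0$. □

Replacing $f$ by $g\circ f$ with $g'>0$ only changes the speed of the trajectories. We use this freedom to remove singularities at the origin.

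**Lemma 3.** *Let $\eta:\mathbb R^m\to[0,\infty)$ be continuous, with $\eta(0)=0$ and $\eta\to\infty$ at infinity. Suppose that away from $0$ it is smooth, positive and free of critical points. Then there is a smooth $g$ with $g'>0$ on $(0,\infty)$ such that $g\circ\eta$ is smooth and admissible.*

*Proof.* Let $g_0(s)=se^{-1/s}$ for $s>0$ and $g_0(s)=0$ otherwise. Put $g_j(s)=g_0(s-2^{-j})$. Each $g_j\circ\eta$ vanishes near $0$ and is therefore smooth. Choose $\epsilon_j>0$ such that $\epsilon_jg_j$ and $\epsilon_jg_j\circ\eta$ have $C^j$-norm at most $2^{-j}$ on the balls of radius $j$. Then $g=\sum_{j\ge1}\epsilon_jg_j$ has the stated properties. □

## III. Sufficient Conditions for Stability

The KL inequality amounts to $\int_0^1dc/\mu(c)<\infty$ [5], which bounds the length of $y(t)$. By (3), the variables $z$ respond to swept area rather than to length. This gains a factor $R(c)$. Define
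$$\mathcal I(f)=\int_0^1\frac{R(c)}{\mu(c)}\,dc.$$

**Theorem 1.** *Let $f$ be admissible and $z^*\in F$. Assume that*

*(a) all $\Omega_{ij}$ vanish in a neighborhood of $(0,z^*)$, or*

*(b) $\mathcal I(f)<\infty$.*

*Then $(0,z^*)$ is stable, and every trajectory starting sufficiently close to it converges to a single minimizer.*

*Proof.* Take a thin tube over a small closed ball centered at $z^*$. In case (a), the Frobenius theorem gives a smooth $w(y,z)$ with $w(0,z)=z$ that is constant along horizontal curves. In case (b), take $w$ from Lemma 1. Then $|\dot w|\le C'|y||\dot y|$ for some $C'$. By (4), as long as the trajectory is in the tube,
$$\int|\dot w|\,dt\le C'\kappa\int_0^{f(y(0))}\frac{R(c)}{\mu(c)}\,dc.$$

In both cases, $\sup|y|$, $\sup|w-z|$ and the total variation of $w$ up to the exit time tend to $0$ as $y(0)\to0$. A trajectory starting close to $(0,z^*)$ therefore never leaves the tube. The tube is arbitrarily small, which proves stability. Along such a trajectory $w$ converges and $y\to0$, so $z$ converges. □

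Condition (a) concerns only the metric, and (b) only the cost. The classical Łojasiewicz argument needs a gradient exponent below $1$, whereas (b) allows exponents above $1$.

**Corollary 1.** *Let $f$ be admissible. Suppose that near $0$ we have $f(y)\ge c_1|y|^P$ and $|\nabla f|\ge c_2f^{\gamma}$, where $c_1,c_2,P>0$ and $\gamma<1+1/P$. Then every minimizer in $\mathcal U$ is stable under every metric.*

*Proof.* We have $R(c)/\mu(c)=O(c^{1/P-\gamma})$, which is integrable at $0$. □

## IV. Sharpness of the Conditions

### A. Spiral costs

In this subsection $m=2$, and $(\rho,\alpha)$ are polar coordinates of $y$. We write $\Omega(z)=\Omega_{12}(0,z)$. This is a vector field on $F$, that is, on the set of minimizers.

Let $\beta$ be a smooth nondecreasing function on $(0,\infty)$ with $\rho/(1+\rho)\le\beta(\rho)\le1$. Define
$$\Theta(\rho)=1+\int_\rho^1\frac{2\beta(s)}{s^3}\,ds,\qquad \tau(\rho)=\int_\rho^1\frac{\beta(s)}s\,ds,$$
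$$\psi=\alpha-\Theta(\rho),\qquad \eta(y)=\rho\,(2+\sin\psi),\qquad\eta(0)=0.$$
Then $\rho\le\eta\le3\rho$. Put $N=2\beta(\rho)/\rho^2$. In the orthonormal polar frame, $\nabla\rho=(1,0)$ and $\rho\nabla\psi=(N,1)$. Moreover,
$$\nabla\eta=(2+\sin\psi)\nabla\rho+\cos\psi\;\rho\nabla\psi.\tag{5}$$
The inner product of (5) with $(1,-N)$ is $2+\sin\psi\ge1$. Hence
$$|\nabla\eta|\ge(1+N^2)^{-1/2}.\tag{6}$$

A *spiral cost* is an admissible cost $f=g\circ\eta$, where $g$ is smooth with $g'>0$ on $(0,\infty)$. By (6) and Lemma 3, a smooth spiral cost exists for every $\beta$. For $\beta\equiv1$ we have $\tau(\rho)=\log(1/\rho)$, and an explicit choice is
$$f_\star=\eta\,e^{-1/\eta},\qquad \eta=\rho\left(2+\sin(\alpha-\rho^{-2})\right).\tag{7}$$
It is smooth because each derivative of $\eta$ is bounded near $0$ by a power of $1/\rho$.

We first show that the area swept by a trajectory is essentially independent of the metric. Define
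$$a(t)=\frac12\int_0^t(y_1\dot y_2-y_2\dot y_1)\,dt',\qquad \sigma(t)=\tau(|y(t)|)-\tau(|y(0)|).$$

**Lemma 4.** *Let $f$ be a spiral cost and $Q\subset F$ compact. There is $\delta>0$ such that every trajectory with $0<\rho_0:=|y(0)|<\delta$ satisfies, as long as $z$ stays in $Q$,*
$$|y|\le3\rho_0,\qquad\sigma\ge-\log3,\qquad |a-\sigma|\le9\pi\rho_0^2,\qquad\int_0^t|y|^2|\dot y|\,dt'\le9\kappa\rho_0 .$$

*Proof.* Fix a tube over $Q$. Choose $\delta$ such that the tube contains $\{|y|\le3\delta\}\times Q$, such that $3\delta\le1$, and such that $N>2\kappa$ for $\rho\le3\delta$. Since $\eta$ decreases along the trajectory, $\rho\le\eta\le\eta_0\le3\rho_0$, where $\eta_0=\eta(y(0))$. Together with $\beta\le1$, this gives the first two bounds.

Next, we show that the phase $\psi$, taken continuous in time, stays bounded. We have $\dot\psi=-g'(\eta)\langle\nabla\psi,A\nabla\eta\rangle$. At a point where $\sin\psi=0$, equation (5) gives
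$$\langle\rho\nabla\psi,A\nabla\eta\rangle=2\langle\rho\nabla\psi,A\nabla\rho\rangle+\cos\psi\,\langle\rho\nabla\psi,A\,\rho\nabla\psi\rangle .$$
The first term has modulus at most $2\Lambda\sqrt{1+N^2}$. The second has modulus at least $\lambda(1+N^2)$, which is larger. So $\dot\psi$ has the sign of $-\cos\psi$ at such points. Thus $\psi$ cannot cross an even multiple of $\pi$ upward or an odd multiple downward, and
$$|\psi(t)-\psi(0)|\le2\pi.$$

Since $\frac12\rho^2\Theta'=\tau'$, we have $\dot a=\frac12\rho^2\dot\alpha=\dot\sigma+\frac12\rho^2\dot\psi$. Put
$$\Psi(t)=\int_{\psi(0)}^{\psi(t)}\frac{ds}{(2+\sin s)^2}.$$
Then $|\Psi|\le2\pi$ and $\rho^2\dot\psi=\eta^2\dot\Psi$. Integrating by parts and using that $\eta$ decreases, we obtain
$$2|a-\sigma|\le2\pi\eta(t)^2+2\pi\left(\eta_0^2-\eta(t)^2\right)=2\pi\eta_0^2.$$
This is the third bound.

Finally, (4) and (6) give $\rho^2|\dot y|\le-\kappa\rho^2(1+N)\dot\eta\le-3\kappa\dot\eta$. Integration gives the fourth bound. □

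Consequently, the variables $z$ follow the flow of $\Omega$, with $\sigma$ as their clock.

**Theorem 2.** *Let $f$ be a spiral cost, $r$ any metric, and $Q\subset F$ compact. Let $\Phi$ be the flow of a compactly supported smooth vector field $X$ that equals $\Omega$ near $Q$. There is $\delta>0$ such that the following holds for all trajectories with $0<|y(0)|<\delta$ and $z(0)\in Q$.*

*(a) For each $T>0$ there is $C_T$, independent of the trajectory, such that*
$$|z(t)-\Phi_{\sigma(t)}(z(0))|\le C_T|y(0)|$$
*as long as $z$ stays in $Q$ and $\sigma\le T$.*

*(b) If $\tau(0^+)=\infty$ and $z$ stays in $Q$ forever, the set of limit points of $z(t)$ is forward invariant under $\Phi$.*

*(c) If $\tau(0^+)=\infty$ and some smooth function $V$ satisfies $\langle\nabla V,\Omega\rangle>0$ on $Q$, then $z$ leaves $Q$ in finite time.*

*Proof.* Take $\delta$ so small that Lemmas 1 and 4 apply and $w$ stays in the set where $X=\Omega$. Then
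$$\dot w=X(w)\dot a+e,\qquad \int|e|\,dt\le9C\kappa\rho_0.$$
For small $\delta$, Lemma 4 also gives $|a|\le T+2$ as long as $\sigma\le T$.

For (a), we use the substitution $\zeta=\Phi_{-a}(w)$, as in [13]. A vector field is invariant under its own flow, so the terms containing $\dot a$ cancel and $\dot\zeta=D\Phi_{-a}(w)\,e$. Let $L$ be a Lipschitz constant of $X$. The maps $\Phi_{\pm a}$ are $e^{L(T+2)}$-Lipschitz, so
$$|w(t)-\Phi_{a(t)}(w(0))|\le9C\kappa\,e^{2L(T+2)}\rho_0.$$
By Lemmas 1 and 4, replacing $w$ by $z$ and $a$ by $\sigma$ changes the left side by $O(\rho_0)$.

For (b), Lemma 2 gives $y\to0$, and hence $\sigma\to\infty$. Let $z(t_j)\to\bar z$ with $t_j\to\infty$, and fix $T>0$. Let $t_j'$ be the first time after $t_j$ at which $\sigma=\sigma(t_j)+T$. Applying (a) from time $t_j$ gives $z(t'_j)\to\Phi_T(\bar z)$.

For (c), suppose that $z$ stays in $Q$. Its limit set is nonempty and compact, so $V$ attains a maximum on it. But $V$ strictly increases along $\Phi$ at that point, contradicting (b). □

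In the language of [14], a trajectory as in (b), read on the clock $\sigma$, behaves as an asymptotic pseudotrajectory of $\Omega$. We can now locate the threshold for stability.

**Corollary 2.** *Let $f$ be a spiral cost and $z^*\in F$. The following are equivalent:*

1. *$(0,z^*)$ is stable under every metric;*
2. *$\mathcal I(f)<\infty$;*
3. *$\int_0^1\beta(\rho)\,d\rho/\rho<\infty$.*

*If these fail, $(0,z^*)$ is stable under the Euclidean metric and unstable under every metric with $\Omega(z^*)\neq0$. Under such a metric, no trajectory with $y\ne0$ converges to $(0,z^*)$. These metrics form an open dense set in the $C^\infty$ topology.*

*Proof.* The substitution $c\mapsto g(c)$ shows that the finiteness of $\mathcal I$ can be checked on $\eta$ instead of $f$. On $\{\eta=c\}$ we have $c/3\le\rho\le c$, and hence $N\le18\beta(c)/c^2$. By (6), the integrand for $\eta$ is at most $c+18\beta(c)/c$. So 3 implies 2. Theorem 1 shows that 2 implies 1.

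Suppose that 3 fails and $\Omega(z^*)\ne0$. Theorem 2(c) applies to a small ball $Q$ around $z^*$ with $V(z)=\langle\Omega(z^*),z\rangle$. This proves instability and excludes convergence.

The condition $\Omega(z^*)\neq0$ is open. To see that it is dense, note that $A$, $G_{zz}$ and $\Gamma$ determine the metric and can be varied independently. Adding $y_1\nu$ to $\Gamma_2$ near $(0,z^*)$, for a small $\nu\in\mathbb R^k$, changes $\Omega(z^*)$ by $\nu$. In particular, 1 fails.

The Euclidean metric has $\Gamma=0$, so Theorem 1(a) applies to it. □

*Remark* 1. The exponent in Corollary 1 is optimal for every $P>6$. Take $\beta\equiv1$ and $f=\eta^P$. The second derivatives of $f$ are $O(\rho^{P-6})$, so $f$ is admissible. We have $f\ge|y|^P$, and (6) gives $|\nabla f|\ge(P/27)f^{1+1/P}$ for $\rho\le1$. By Corollary 2, a given minimizer is unstable under a generic metric.

*Remark* 2. For $\beta=\rho/(1+\rho)$, all minimizers are stable under all metrics, although nearby non-stationary trajectories have infinite length. Indeed, $\int\rho\dot\psi\,dt$ is bounded by the argument of Lemma 4, while $\int_0^1\rho|\Theta'|\,d\rho=\infty$. Hence $\int\rho\dot\alpha\,dt=\infty$. So Theorem 1(b) covers costs that finite-length arguments cannot reach.

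In [1], convergence to the set of equilibria is taken to exclude limit cycles and strange attractors. Periodic trajectories are indeed excluded. The limit sets, however, can be those of an arbitrary flow.

**Corollary 3.** *Let $X$ be a smooth vector field supported in the open unit ball of $\mathbb R^k$. Consider (1) with the cost (7), the feasible set $\mathcal K=\{\eta\le1\}\times\{|z|\le1\}$, and the metric*
$$r_X=|dy|^2+\left|dz-\tfrac12X(z)(y_1dy_2-y_2dy_1)\right|^2 .$$
*Then all equilibria are global minimizers, and the following hold.*

1. *Every trajectory with $y(0)\neq0$ has limit set $\{0\}\times\omega_X(z(0))$, where $\omega_X$ denotes the limit set under the flow of $X$.*
2. *The point $(0,z^*)$ is stable if and only if $z^*$ is a stable equilibrium of $X$.*

*Proof.* Here (2) reads $\dot y=-\nabla f_\star(y)$ and $\dot z=X(z)\dot a$. This flow leaves $\mathcal K$ invariant, so the projection is inactive. Thus $z(t)=\Phi_{a(t)}(z(0))$ exactly, where $\Phi$ is the flow of $X$.

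If $y(0)\neq0$, then $y\to0$, and $a\to+\infty$ by Lemma 4. This gives 1. For small $y(0)\ne0$, the range of $a$ contains $[0,\infty)$ and is contained in $[-2,\infty)$. This gives 2. □

The set $\mathcal K$ is compact, and its active constraints have linearly independent gradients, as required in [1]. Replacing $X$ by $\epsilon X$ keeps both conclusions and makes the metric arbitrarily $C^\infty$-close to the Euclidean one on $\mathcal K$. Taking for $X$ a rescaled and cut-off Lorenz field, the Lorenz attractor becomes the limit set of a descent trajectory.

### B. Curved metrics

We now fix the metric and vary the cost, for any $m\ge2$. We use the following fact [15, Chapter 8, Theorem 3.1]. In a connected manifold without boundary of dimension at least $2$, any two smooth embeddings of a compact interval differ by a compactly supported diffeomorphism.

**Theorem 3.** *Let $m\geq 2$. Suppose that some $y$-derivative, of order zero or higher, of some $\Omega_{ij}$ is nonzero at a point of $\{0\}\times F$. Then there is a smooth admissible cost with an unstable minimizer in $\mathcal U$.*

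*Consequently, if $r$ is analytic in $(y,z)$, the minimizers in $\mathcal U$ are stable for all admissible costs if and only if all $\Omega_{ij}$ vanish near $\{0\}\times F$.*

*Proof.* The second statement follows from the first and Theorem 1(a). For the first, we construct escaping horizontal curves and then turn them into trajectories.

*Step 1: escaping curves.* Let $\ell$ be the least order of a nonzero derivative, over all $i,j$ and all $z\in F$. For suitable $i<j$, a point $z^*\in F$ and a unit vector $u\in\mathbb R^m$, we have
$$\Omega_{ij}(su,z)=s^\ell W(z)+O(s^{\ell+1})$$
uniformly for $z$ near $z^*$, with $\nu:=W(z^*)\ne0$. Hence there is a closed ball $Q$ of radius $\varepsilon$ around $z^*$ on which $\langle\nu,\Omega_{ij}(su,\cdot)\rangle>0$ for all small $s>0$.

Fix such an $s$. Let $c>0$ be a lower bound for this function on a neighborhood of $Q$. For $T,d>0$, consider the spiral
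$$\gamma(t)=su+d\left(1-\tfrac t2\right)\left(\cos\tfrac{Tt}{d^2}\,e_i+\sin\tfrac{Tt}{d^2}\,e_j\right),\qquad t\in[0,1],$$
where $e_i,e_j$ are standard basis vectors. It sweeps area about $su$ at rate at least $T/8$, and $|\gamma-su|^2|\dot\gamma|\le d^3+Td$.

Suppose that the horizontal curve over $\gamma$ starting at $(\gamma(0),z^*)$ keeps $z$ in $Q$. Apply Lemma 1 over the plane of $\gamma$, with origin $su$. This gives
$$|\nu|\,\varepsilon+O(d)\ \ge\ \langle\nu,w(1)-w(0)\rangle\ \ge\ cT/8-O(d^3+Td).$$
This is false if we first take $T$ large and then $d$ small. So the horizontal curve reaches $|z-z^*|=\varepsilon$, and we stop it there. For small $d$, its projection is an embedded arc in the shell $\{s/2<|y|<2s\}$.

Choose small scales $s_n$ with $s_{n+1}<s_n/8$. We obtain horizontal curves $x_n(t)$ whose projections $\gamma_n$ lie in shells with disjoint closures. Their initial points tend to $(0,z^*)$, and their endpoints satisfy $|z-z^*|=\varepsilon$.

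*Step 2: the cost.* Put $\eta=|y|$ outside the shells. In the $n$-th shell, choose a compactly supported diffeomorphism $y\mapsto Y=(Y_1,Y')$ that takes $\gamma_n$ to a segment of the positive $Y_1$-axis, traversed inward.

The covector $\xi=-A(x_n)^{-1}\dot\gamma_n$ satisfies $\langle\xi,\dot\gamma_n\rangle<0$. In the coordinates $Y$, it is therefore a positive multiple of $(1,\omega(Y_1))$ for a smooth function $\omega$ with values in $\mathbb R^{m-1}$. Extend $\omega$ smoothly with compact support in $(s_n/2,2s_n)$. In the shell, set
$$\eta=|Y|+\chi(Y'/d_n)\,\langle\omega(Y_1),Y'\rangle ,$$
where $\chi$ is a bump function equal to $1$ near $0$.

For small $d_n>0$, the second term is supported in the shell, and $s_n/4<\eta<3s_n$ there. On the support of this term, $\partial\eta/\partial Y_1=1+O(d_n)>0$. So $\eta$ satisfies the hypotheses of Lemma 3. Let $f=g\circ\eta$ be the resulting cost.

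Along $\gamma_n$, the differential of $\eta$ is $(1,\omega)$. Hence $-A(x_n)\nabla f(\gamma_n)$ is a positive multiple of $\dot\gamma_n$. Since $x_n$ is horizontal, it is a reparametrized trajectory of (2). Thus $(0,z^*)$ is unstable. □

## V. The Power Flow Manifold

### A. Curvature of the induced metric

Consider a connected lossless network without shunts, with buses $0,\dots,n$ and $n\ge2$. Bus $0$ is the slack bus, with $v_0=1$ and $\theta_0=0$. Let $B_{ij}=B_{ji}$ be positive on lines and zero otherwise. The power flow manifold $\mathcal M$ consists of the points $(p,q,v,\theta)\in\mathbb R^{4n}$ with $v_i>0$ and
$$p_i=\sum_jB_{ij}v_iv_j\sin(\theta_i-\theta_j),\qquad q_i=\sum_jB_{ij}\left(v_i^2-v_iv_j\cos(\theta_i-\theta_j)\right).$$
As in [1], it carries the metric induced by $\mathbb R^{4n}$, and the cost depends on $p$ only.

Let $L(v)$ be the Laplacian with weights $B_{ij}v_iv_j$, with row and column $0$ removed. It is positive definite, and we put $Z=L^{-1}$. Since $p=L(v)\theta+O(|\theta|^3)$, the pair $(y,z)=(p,v)$ forms analytic coordinates near $\{\theta=0\}$. In this chart, $p=0$ exactly when $\theta=0$.

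**Lemma 5.** *At $p=0$ we have $r(\Omega_{ij},\partial_{v_l})=[Z,\partial_{v_l}Z]_{ij}$, where the bracket is the matrix commutator.*

*Proof.* The one-form
$$\varpi=r(\partial_{v_l},\cdot)=dv_l+\sum_h(\partial_{v_l}q_h)\,dq_h+\sum_h(\partial_{v_l}\theta_h)\,d\theta_h$$
annihilates every $X_i$. Therefore $\varpi(\Omega_{ij})=-d\varpi(X_i,X_j)$.

The equations are invariant under $(p,\theta)\mapsto(-p,-\theta)$. So $q$ is even in $p$, and $\theta=Z(v)p+O(|p|^3)$. At $p=0$, it follows that $X_i=\partial_{p_i}$ and that the terms in $q$ do not contribute to $d\varpi(X_i,X_j)$. The terms in $\theta$ give
$$d\varpi(X_i,X_j)=\sum_h\left((\partial_{v_l}Z)_{hi}Z_{hj}-(\partial_{v_l}Z)_{hj}Z_{hi}\right).$$
As $Z$ is symmetric, this equals $-[Z,\partial_{v_l}Z]_{ij}$. □

### B. Closed-loop behavior

Let $\mathcal K\subset\mathcal M$ be a closed feasible set whose constraints include voltage limits $0<\underline v\le v_i\le\overline v$. Assume that its interior contains a point with $\theta=0$.

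**Theorem 4.** *Consider (1) with the induced metric.*

*(a) The interior minimizers with $\theta=0$ are stable for every admissible cost $f(p)$ if and only if every line is incident to the slack bus.*

*(b) On the feeder $0$–$1$–$2$ with the cost $f_\star(p)$ of (7), every interior minimizer with $\theta=0$ is unstable. Moreover, there is $\delta>0$ such that every trajectory starting in the interior of $\mathcal K$ with $0<|\theta|<\delta$ reaches the boundary of $\mathcal K$ in finite time.*

*Proof.* For (a), suppose first that the network is a star around the slack bus. Then $\mathcal M$ is a Riemannian product with one factor per bus, and $X_i$ involves only the $i$-th factor. The $X_i$ commute, so Theorem 1(a) applies.

Otherwise, by connectedness, there is a line between buses $i,j\ge1$ with $B_{i0}>0$. Write $L=D+S$, where $D=\operatorname{diag}(B_{l0}v_l)$ and $S$ is the Laplacian of the lines not incident to bus $0$. For the derivation $E=\sum_lv_l\partial_{v_l}$ we have $EL=D+2S$ and $EZ=-Z(EL)Z$. Hence
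$$[Z,EZ]=Z^2[L,EL]Z^2=Z^2[D,S]Z^2.$$
The $(i,j)$ entry of $[D,S]$ is $(B_{i0}v_i-B_{j0}v_j)S_{ij}$, which is nonzero for a dense set of $v$. By Lemma 5, the curvature is nonzero at some interior point with $\theta=0$. Theorem 3 now gives a cost with an unstable minimizer.

For (b), put $c_1=1/(B_{01}v_1)$ and $c_2=1/(B_{12}v_1v_2)$. Then
$$Z=\begin{bmatrix}c_1&c_1\\c_1&c_1+c_2\end{bmatrix},\qquad [Z,dZ]_{12}=c_1\,dc_2-c_2\,dc_1=-\frac{dv_2}{B_{01}B_{12}v_1^2v_2^2}.$$
By Lemma 5, $\Omega$ vanishes nowhere, and
$$dv_2(\Omega)=-B_{01}B_{12}v_1^2v_2^2\;r(\Omega,\Omega)<0.$$
Instability follows from Corollary 2.

Finally, apply Theorem 2(c) to the unconstrained flow in the chart, with $Q=[\underline v,\overline v]^2$ and $V=-v_2$. Every trajectory with small $\theta\neq0$ leaves $Q$ in finite time. Until it meets the boundary of $\mathcal K$, it coincides with the trajectory of (1). □

The cost in (b) does not involve the voltages, and the drift lowers the voltage at the end of the feeder. The inequality $dv_2(\Omega)<0$ on $Q$ is an open condition. It therefore persists under small line conductances and small shifts of the optimal injections.

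Near the flat voltage profile, the power flow Jacobian is nonsingular. There, by [1, Theorem 5], the feedback implementation has the same trajectories as (1). In that region one may instead use the Euclidean metric on the controls $(p,q)$. With $z=q$ it has $\Gamma=0$, so all interior minimizers of all admissible costs are stable.

## VI. Conclusion

For costs that omit some variables, the stability of an interior minimizer can depend on the metric. Vanishing curvature guarantees stability for every admissible cost, and for analytic metrics this condition cannot be weakened. Finiteness of $\mathcal I(f)$ guarantees stability for every metric, and this condition is exact among spiral costs. Beyond that threshold, convergence to the set of equilibria cannot be improved to convergence to a point, even when every equilibrium is a global minimizer.

The unstable examples necessarily use non-analytic costs, so the quadratic cost in the case study of [1] is not affected. Their drift is also slow in physical time, because the cost is very flat at its optimum. We have not addressed minimizers on the boundary of the feasible set, where the horizontal distribution changes with the active constraints.
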